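\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{A Simple Auction for Competitive Congested Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ agents must be assigned to $m$ posts, and that each agent ranks
pairs of a post and a number of occupants, with ties allowed, strictly preferring
fewer occupants at any fixed post. \citet{CGW23} proved that the existence of a
competitive assignment can be decided in $O(m^2(n+m)^2)$ time. We give a short,
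self-contained proof, with the bound $O(m^2n^2)$: one run of an ascending auction
ends in a competitive assignment whenever there is one.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the congested assignment problem of \citet{BM23}, each agent receives one post
and cares both about the post and about its \emph{congestion}, the number of agents
who receive it. At any fixed post, lower congestion is strictly better. Think of the
congestion as a price, and give an empty post the price~$1$. An assignment is
\emph{competitive} if every agent receives a post that he likes best at these
prices. Some instances have no such assignment. The main theorem of
\citet[Theorem~2]{CGW23} states that, for $n$ agents and $m$ posts, existence can be
decided in $O(m^2(n+m)^2)$ time; see also their later paper \citep{CGW25}. Our
numbering and comparisons refer to the 2023 preprint. Its separate NP-completeness
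result for envy-free assignments is not treated here.

The problem has two difficulties: empty posts and ties. For the first, Chen, Guo,
and Wen try every possible number of empty posts and build, for each number, an
instance with dummy agents and dummy posts. For the second, they compute a sequence
of maximum flows. From each flow that leaves an agent unassigned they extract an
overdemanded set of posts, and they raise the congestions of these posts.

In this note, both difficulties are handled by a tie-breaking rule. We run an
auction in which an unassigned agent joins his favorite post, and an overfull post
rejects its lowest bidder. Prices rise in small steps. The integer part of a price
is read as a congestion, and the fractional part serves to break ties. Starting all
prices at $3/2$ rather than at $1$ takes care of the empty posts. The auction runs
once, on the given instance, in $O(m^2n^2)$ time (Theorem~\ref{thm:main}). It needs
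no guessing, dummies, flows, matchings, or augmenting paths. Its correctness comes
from one comparison (Lemma~\ref{lem:gap}), applied twice, and the proof invokes no
outside result.

The ingredients have precedents. The plan of raising prices from below and showing
that they never overshoot a competitive assignment is that of
\citet[Lemma~5]{CGW23}. Lemma~\ref{lem:gap} and the counting after it adapt the
argument by which \citet[Proposition~3]{BM23} show that competitive prices are
unique, and our rejection rule resembles the greedy step in their Proposition~1.
Tentative acceptance goes back to \citet{GS62}, and auctions with small increments
to \citet{CK81}, \citet{DGS86}, and \citet{B88}. The usual guarantees for such
auctions can fail without quasi-linear utilities \citep{ZS23}, and we do not use
them. Resolving ties by proposing again at a higher level appears in \citet{K11}.
Cutting at an unoccupied level is familiar from the gap heuristic for push--relabel
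algorithms \citep[see][]{CG97}. What we add is the price rule, and the proof that
with this rule the auction is exact for ordinal preferences over congested posts.

\paragraph{Paper outline}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:CP} describes the auction
and proves the theorem.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$. The \emph{fractional part} of a number $x$ is
$x-\fl{x}$. An instance of \textsc{Congested Assignment} has a set $A$ of $m\ge1$
\emph{posts}, a set $V$ of $n\ge1$ \emph{agents}, and for each agent $v$ a weak
order $\succeq_v$ on $A\times[n]$, with strict part $\succ_v$ and
indifference $\sim_v$. The only assumption is \emph{congestion aversion}:
$(a,d)\succ_v(a,d')$ whenever $d<d'$.

An \emph{assignment} $\Pi$ maps each agent $v$ to a post $\Pi(v)$. The set of agents
at post $a$ is written $\Pi(a)$, and $|\Pi(a)|$ is the \emph{congestion} of $a$. We
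use the same notation for partial assignments, in which some agents are
\emph{unassigned}.

\begin{definition}[Competitive assignments]\label{def:CP}
An assignment $\Pi$ is \emph{competitive} (CP) if
\[
  (a,|\Pi(a)|)\succeq_v\bigl(b,\max(|\Pi(b)|,1)\bigr)
  \qquad\text{for all } a,b\in A \text{ and } v\in\Pi(a).
\]
\end{definition}

\citet{CGW23} let each agent list only his $n$ best pairs, the others being
unacceptable. To cover this input format, rank the unlisted pairs below the listed
ones, by increasing congestion. A CP assignment $\Pi$ of the completed instance
gives every agent a listed pair. Indeed, every pair $(b,d)$ that he strictly prefers
to his own has $d<|\Pi(b)|$, and there are fewer than $n$ such pairs. So both
instances have the same CP assignments.

\begin{example}\label{ex:two}
Take two posts and two agents with the preferences
\begin{align*}
 v_1\colon\;&(a_1,1)\succ(a_1,2)\succ(a_2,1)\succ(a_2,2),\\
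 v_2\colon\;&(a_1,1)\succ(a_1,2)\sim(a_2,1)\succ(a_2,2).
\end{align*}
Putting both agents at $a_1$ is CP. No other assignment is, because an agent at
$a_2$ would prefer $(a_1,1)$. Thus the tie of $v_2$ has to be resolved so that
$a_2$ stays empty.
\end{example}

\section{An Algorithm for Competitive Assignments}\label{sec:CP}

Algorithm~\ref{alg:auction} keeps a partial assignment $\Pi$, a \emph{price} $p[a]$
for each post $a$, and the latest \emph{bid} $\beta[v]$ of each agent $v$. A bid $x$
means that the agent accepts a congestion of at most $x$ at the post he has chosen.
The price step is
\[
  \eps=\frac{1}{2m+2}.
\]
All choices that the algorithm leaves open may be made arbitrarily.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{An auction for CP assignments}\label{alg:auction}
\KwIn{An instance $(A,V,(\succeq_v)_{v\in V})$.}
\KwOut{A CP assignment, or \textbf{no} if there is none.}
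$p[a]\gets 3/2$ and $\Pi(a)\gets\emptyset$ for all $a\in A$\;
\While{some agent $v$ is unassigned}{
  among the posts $a$ for which $(a,\fl{p[a]})$ is best for $v$, pick one whose
  price has the smallest fractional part\label{line:pick}\;
  add $v$ to $\Pi(a)$ and set $\beta[v]\gets p[a]$
    \tcp*[r]{$v$ bids for $a$}
  $u\gets$ an agent in $\Pi(a)$ with the lowest bid\;
  \If{$\beta[u]<|\Pi(a)|$\label{line:test}}{
    remove $u$ from $\Pi(a)$ and set $p[a]\gets\beta[u]+\eps$
      \tcp*[r]{$a$ rejects $u$}
  }
}
\Return $\Pi$ if it is CP, and \textbf{no} otherwise\;
\end{algorithm}

In Example~\ref{ex:two}, the agents push each other out of $a_1$ until its price
is $2$. Agent $v_2$ is then indifferent between the two posts. Their prices have
fractional parts $0$ and $1/2$, so he picks $a_1$, as he should. Had the prices
started at $1$, he could have picked $a_2$.

Section~\ref{sub:inv} shows that the auction stops, Section~\ref{sub:compare}
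compares it with an arbitrary CP assignment, and Section~\ref{sub:correct} derives
the theorem. An \emph{iteration} is one pass through the while-loop. Unless stated
otherwise, $\Pi$, $p$, and $\beta$ refer to the initial state or to the state at
the end of an iteration.

\subsection{Invariants and Termination}\label{sub:inv}

Since $1$ and $3/2$ are multiples of $\eps$, so are all integers, prices, and bids.
Our first lemma relates the price of a post to its congestion.

\begin{lemma}\label{lem:inv}
Prices and congestions never decrease, and every post $a$ satisfies:
\begin{enumerate}
\item[(i)] $p[a]-\eps\le\beta[w]\le p[a]$ and $|\Pi(a)|\le\beta[w]$ for all
  $w\in\Pi(a)$;
\item[(ii)] $p[a]=3/2$ or $p[a]\le|\Pi(a)|+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both statements hold initially. Consider an iteration in which $v$ bids for $a$; no
other post changes. If nobody is rejected, then the price stays the same and the
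congestion grows by one. By the test in line~\ref{line:test}, every bid at $a$ is at
least the new congestion, so (i) and (ii) persist.

If $u$ is rejected, then the congestion stays the same. The bid of $v$ is the old
price, which is at least this congestion by~(i). All bids at $a$ are at least the
old price minus $\eps$, so the new price $\beta[u]+\eps$ is at least the old one. As
the remaining bids are at least $\beta[u]$, statement (i) persists. Finally,
$\beta[u]<|\Pi(a)|+1$ after the removal, and both sides are multiples of $\eps$.
This gives~(ii).
\end{proof}

By (ii), we have $\fl{p[a]}\in[n]$ as long as some agent is unassigned, so
line~\ref{line:pick} is well defined.

\begin{lemma}\label{lem:stop}
The while-loop stops after at most $n+n^2/\eps=O(mn^2)$ iterations.
\end{lemma}

\begin{proof}
Stop the run after any number of iterations, and let $s_a$ be the congestion of $a$
at that point. Exactly $\sum_a s_a\le n$ iterations had no rejection. Record a
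rejection of $u$ by $a$ as the triple $(u,a,x)$, where $x$ is the rejected bid. No
triple is recorded twice, because afterwards $p[a]$ stays above $x$. Moreover,
$1\le x<s_a+1$, which leaves $s_a/\eps$ values for $x$. So there were at most
$n\sum_a s_a/\eps\le n^2/\eps$ rejections.
\end{proof}

\subsection{Comparing the Auction with a CP Assignment}\label{sub:compare}

Throughout this subsection, we assume that a CP assignment $\Pi^*$ exists, and we
put
\[
  P[a]=\max(|\Pi^*(a)|,1)\qquad\text{for all } a\in A.
\]

\begin{definition}[Gaps]\label{def:gap}
In a given state of the auction, a \emph{gap} is a multiple $t\in[0,1)$ of $\eps$
such that $p[a]\ne P[a]+t$ for every post $a$. For a gap $t$, let
\[
  X_t=\{a\in A\mid p[a]>P[a]+t\}.
\]
\end{definition}

Each of the intervals $[0,1/2)$ and $[1/2,1)$ contains $m+1$ multiples of $\eps$,
and each post rules out at most one of them. Hence \emph{each of the two intervals
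always contains a gap}. The following lemma is the heart of the proof.

\begin{lemma}\label{lem:gap}
Let $t$ be a gap. If agent $v$ is assigned to a post $a\in X_t$, or has just been
rejected by such a post, then $\Pi^*(v)\in X_t$.
\end{lemma}

\begin{proof}
Let $x=\beta[v]$. In both cases $x\ge p[a]-\eps$, and so $x\ge P[a]+t$. Suppose that
$b=\Pi^*(v)$ is not in $X_t$, and let $y$ be the price of $b$ when $v$ made his
latest bid. Since $t$ is a gap, $y\le p[b]<P[b]+t$. Therefore
\[
  (b,\fl{y})\succeq_v(b,P[b])\succeq_v(a,P[a])\succeq_v(a,\fl{x})
  \succeq_v(b,\fl{y}).
\]
The first and third steps hold by congestion aversion, the second because $\Pi^*$ is
CP, and the last because $v$ picked $a$. All four steps must be indifferences. As
congestion aversion is strict, $\fl{y}=P[b]$ and $\fl{x}=P[a]$. So $v$ was
indifferent between $a$ and $b$, while the fractional part of $y$ is below $t$ and
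that of $x$ is at least $t$. This contradicts line~\ref{line:pick}.
\end{proof}

A gap in the upper interval shows that the prices do not overshoot.

\begin{lemma}\label{lem:upper}
At all times, $p[a]<P[a]+1$ for every post $a$.
\end{lemma}

\begin{proof}
This holds initially. Suppose that $a$ rejects an agent $u$ and thereby reaches a
price $p[a]\ge P[a]+1$. In the resulting state, take a gap $t\ge1/2$. Then
$a\in X_t$. Every $b\in X_t$ has $p[b]>P[b]+1/2\ge3/2$, and hence
$|\Pi(b)|\ge P[b]$ by Lemma~\ref{lem:inv}(ii). Apply Lemma~\ref{lem:gap} to the
agents at these posts and to the unassigned agent $u$. It shows that $\Pi^*$ puts
more than $\sum_{b\in X_t}P[b]$ agents at the posts of $X_t$, contrary to the
definition of $P$.
\end{proof}

A gap in the lower interval shows that the posts fill up.

\begin{lemma}\label{lem:lower}
When the while-loop stops, $\max(|\Pi(a)|,1)=P[a]$ for every post $a$.
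\end{lemma}

\begin{proof}
Lemmas~\ref{lem:inv}(i) and~\ref{lem:upper} give $|\Pi(a)|\le p[a]<P[a]+1$, so
\begin{equation}\label{eq:atmost}
  |\Pi(a)|\le P[a]\qquad\text{for all } a\in A.
\end{equation}
This settles the posts with $P[a]=1$. Take a gap $t<1/2$. If $a\in X_t$ and
$P[a]\ge2$, then $p[a]>P[a]\ge2$, and Lemma~\ref{lem:inv}(ii) gives equality
in~\eqref{eq:atmost}.

It remains to treat $Y=A\setminus X_t$. Every $a\in Y$ has
$P[a]\ge p[a]-t>1$, because prices start at $3/2$. Hence $\Pi^*$ puts exactly
$\sum_{a\in Y}P[a]$ agents at the posts of $Y$. By Lemma~\ref{lem:gap}, $\Pi$ puts
none of these agents in $X_t$. As nobody is unassigned, it puts them all in $Y$. So
\eqref{eq:atmost} is an equality for every $a\in Y$.
\end{proof}

\subsection{Correctness of Algorithm~\ref{alg:auction}}\label{sub:correct}

We can now prove the theorem of Chen, Guo, and Wen. Our time bound implies theirs,
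since $n\le n+m$.

\begin{theorem}\label{thm:main}
Given an instance of \textsc{Congested Assignment} with $m$ posts and $n$
congestion-averse agents, ties allowed, Algorithm~\ref{alg:auction} returns a CP
assignment if one exists and \textbf{no} otherwise. It runs in $O(m^2n^2)$ time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:stop}, the loop ends with an assignment $\Pi$ of all agents, and
$\Pi$ is returned only if it is CP. Conversely, suppose that some CP assignment
exists, and define $P$ as above. Let $a,b\in A$ and $v\in\Pi(a)$, and let $y$ be the
price of $b$ when $v$ made his last bid. Then
\begin{equation}\label{eq:final}
  (a,|\Pi(a)|)\succeq_v(a,\fl{\beta[v]})\succeq_v(b,\fl{y})\succeq_v(b,P[b])
  =\bigl(b,\max(|\Pi(b)|,1)\bigr)
\end{equation}
by Lemma~\ref{lem:inv}(i), line~\ref{line:pick}, Lemma~\ref{lem:upper}, and
Lemma~\ref{lem:lower}, in this order. Thus $\Pi$ is CP.

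For the running time, first tabulate every agent's rank of every pair, in $O(mn^2)$
time. Store prices and bids as integers, in units of $\eps$. Keep the unassigned
agents in a stack and each set $\Pi(a)$ in a first-in-first-out queue. Since prices
never decrease, the head of the queue has the lowest bid. So line~\ref{line:pick}
takes $O(m)$ time, and the rest of an iteration takes constant time. There are
$O(mn^2)$ iterations by Lemma~\ref{lem:stop}, and the final test takes $O(mn)$ time.
\end{proof}

\begin{remark}
The first two steps of~\eqref{eq:final} hold even if no CP assignment exists, and
$\fl{y}\le|\Pi(b)|+1$ by Lemma~\ref{lem:inv}. So on every instance the auction ends
in a \emph{Nash stable} assignment: $(a,|\Pi(a)|)\succeq_v(b,|\Pi(b)|+1)$ for all
$v\in\Pi(a)$ and $b\ne a$. The existence of such assignments is due to \citet{M96}.
\end{remark}

\begin{thebibliography}{11}

\bibitem[Bertsekas(1988)]{B88}
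D.~P. Bertsekas.
The auction algorithm: A distributed relaxation method for the assignment problem.
\emph{Annals of Operations Research}, 14:105--123, 1988.

\bibitem[Bogomolnaia and Moulin(2023)]{BM23}
A.~Bogomolnaia and H.~Moulin.
Fair congested assignment problem.
arXiv:2301.12163, 2023. Propositions are numbered as in the version of February 2024.
Journal version: Fair congested assignment, \emph{Mathematics of Operations
Research}, 2025, doi:10.1287/moor.2024.0581.

\bibitem[Chen, Guo, and Wen(2023)]{CGW23}
J.~Chen, J.~Guo, and Y.~Wen.
Algorithms and complexity for congested assignments.
arXiv preprint, December 2023.

\bibitem[Chen, Guo, and Wen(2025)]{CGW25}
J.~Chen, J.~Guo, and Y.~Wen.
Assignments for congestion-averse agents: Seeking competitive and envy-free
solutions.
In \emph{Advances in Neural Information Processing Systems 38}, 2025.

\bibitem[Cherkassky and Goldberg(1997)]{CG97}
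B.~V. Cherkassky and A.~V. Goldberg.
On implementing the push--relabel method for the maximum flow problem.
\emph{Algorithmica}, 19:390--410, 1997.

\bibitem[Crawford and Knoer(1981)]{CK81}
V.~P. Crawford and E.~M. Knoer.
Job matching with heterogeneous firms and workers.
\emph{Econometrica}, 49(2):437--450, 1981.

\bibitem[Demange, Gale, and Sotomayor(1986)]{DGS86}
G.~Demange, D.~Gale, and M.~Sotomayor.
Multi-item auctions.
\emph{Journal of Political Economy}, 94(4):863--872, 1986.

\bibitem[Gale and Shapley(1962)]{GS62}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem[Kir\'aly(2011)]{K11}
Z.~Kir\'aly.
Better and simpler approximation algorithms for the stable marriage problem.
\emph{Algorithmica}, 60(1):3--20, 2011.

\bibitem[Milchtaich(1996)]{M96}
I.~Milchtaich.
Congestion games with player-specific payoff functions.
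\emph{Games and Economic Behavior}, 13(1):111--124, 1996.

\bibitem[Zhou and Serizawa(2023)]{ZS23}
Y.~Zhou and S.~Serizawa.
Multi-object auction design beyond quasi-linearity: Leading examples.
\emph{Games and Economic Behavior}, 140:210--228, 2023.

\end{thebibliography}

\end{document}
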